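# The Quadratic Cost of Symmetric Hidden Layers in Permutation Equivariant Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A permutation equivariant network whose input is a symmetric tensor can keep its hidden layers symmetric as well. We determine what this restriction costs. On symmetric inputs of any fixed order $d\ge4$, hidden symmetric powers of order $\Theta(k^2)$ are necessary and sufficient to compute exactly everything that hidden tensor powers of order $k$ compute. The lower bound is witnessed by an explicit polynomial. It holds at every depth and width, for all smooth activations, and with arbitrary equivariant bilinear layers. For symmetric matrices we prove the lower bound $\Omega(k^{5/3})$. Below these bounds, no architecture of bounded degree determines the target on tensors of all sizes, even if it is retrained for each size and followed by an arbitrary readout.

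## 1. Introduction

Moment tensors, covariance matrices and the adjacency tensors of hypergraphs are symmetric, and their coordinates often have no preferred order. The standard permutation equivariant networks for such data have hidden layers in the tensor powers $(\mathbb R^n)^{\otimes k}$ (Maron et al., 2019a). Pearce-Crump (2025) characterised the equivariant linear maps between the symmetric powers $S^k(\mathbb R^n)$. By stacking these maps one obtains networks that are symmetric throughout, with channels that are smaller by a factor of about $k!$ when $n$ is large.

That characterisation leaves open whether deep symmetric networks lose anything. Let $K_d(k)$ be the least order of symmetric hidden layers that suffices, for every $n$, to compute all functions $S^d(\mathbb R^n)\to\mathbb R$ that are computed with tensor powers of order $k$. Since the input and the output are both symmetric, one might expect that $K_d(k)=O(k)$.

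We show that this is false. Our main result is that
$$
\frac{(k-12)^2}{72}<K_d(k)\le\frac{k(k+1)}2\qquad\text{for } d\ge4,\ k\ge\max(d,13).
$$
The upper bound simply records the position of an index by its multiplicity, so this naive encoding is optimal up to a constant factor. For $d=2,3$, which includes weighted graphs, we prove that $K_d(k)=\Omega(k^{5/3})$. We then turn both lower bounds into pairs of inputs that symmetric networks of bounded degree cannot separate.

The proof uses antisymmetry. A symmetric power needs order quadratic in $q$ to carry $q$ antisymmetrised indices. A network could try to avoid this cost by handling a few indices at a time in many different places. We rule this out by arranging the indices along a branching tree, on which the total cost is a Dirichlet energy that cannot be made small.

## 2. Related Work

**Hidden Order and Expressive Power.** Maron et al. (2019b) and Puny et al. (2023) measured the power of equivariant networks by the polynomials that they express. Lower bounds for symmetric arithmetic circuits were proved by Dawar & Wilsenach (2020), and were related to homomorphism polynomials and treewidth by Dawar et al. (2026) and Dwivedi et al. (2026). Bhattacharyya (2026) studies neural networks in a similar circuit model. These methods count the indices on which a neuron depends. They do not distinguish a multiset from a tuple, so they cannot give a superlinear bound on $K_d(k)$.

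**Unordered Hidden Layers.** Morris et al. (2019) built graph networks on sets of nodes. Zhao et al. (2022) introduced a Weisfeiler–Leman test on multisets and conjectured that it matches the test on tuples of the same size. We disprove the analogous statement for exact computation on real tensors, and for separation in bounded degree. We do not decide their conjecture.

**Tools.** Which representations occur in a symmetric power is classical (Aitken, 1946); see also Bastías et al. (2024). Our order four targets are graph moments in the sense of Kunisky et al. (2024). We borrow balanced cuts from Hyafil (1979), an energy estimate from the theory of transient trees (Lyons & Peres, 2016), a three-dimensional determinant construction from Bürgisser & Ikenmeyer (2017), and an openness argument from Erdős et al. (1979).

## 3. Networks on Symmetric Powers of $\mathbb R^n$

Write $[n]=\{1,\dots,n\}$. The coordinates of a tensor in $S^j(\mathbb R^n)$ are indexed by the multisets of size $j$ in $[n]$, and $S_n$ permutes them. As a representation, $S^j(\mathbb R^n)$ is isomorphic to the space of homogeneous polynomials of degree $j$ in $n$ variables. The input space is $W=S^d(\mathbb R^n)$.

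**Definition 3.1.** A **network** is a finite sequence of maps $z_i:W\to U_i$ into finite-dimensional real representations of $S_n$. The map $z_0$ is the identity. Each later map is obtained from earlier ones in one of three ways:

1. $z_i=c+\sum_{j<i}A_jz_j$, where $c$ is invariant and the $A_j$ are linear and equivariant;
2. $z_i=B(z_j,z_{j'})$, where $B$ is bilinear and equivariant;
3. $z_i=\phi(z_j)$ entrywise, where $U_i=U_j$ is a permutation representation and $\phi$ is smooth on an open set containing all entries of $z_j$.

The network **computes** its last map, which takes values in the trivial representation $\mathbb R$. It is a **tensor power network of order** $k\ge d$ if each $U_i$ with $i\geq1$ is some $(\mathbb R^n)^{\otimes j}$ with $j\le k$. It is a **symmetric power network of order** $K\ge d$ if each $U_i$ is some $S^j(\mathbb R^n)$ with $j\le K$.

Each $z_i$ is one channel, so depth and width are unrestricted. All choices may depend on $n$.

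**Proposition 3.2.** *We have $K_d(k)\le k(k+1)/2$.*

*Proof.* Each orbit of $S_n$ on $[n]^j$ is isomorphic to the set of injective $i$-tuples for some $i\le j$. Send $(a_1,\dots,a_i)$ to the multiset in which $a_s$ has multiplicity $s$. This identifies the orbit with an orbit of coordinates of $S^{i(i+1)/2}(\mathbb R^n)$.

Replace each channel by one channel per orbit, extended by zero. Linear and bilinear maps split accordingly. After an activation, project back onto the chosen orbit, which is an equivariant linear map. ∎

**Example 3.3.** The entry indexed by $(2,5,3)$ is stored at the multiset $\{2,5,5,3,3,3\}$.

Our lower bounds use only one property of symmetric powers.

**Definition 3.4.** A vector in a representation $U$ is **alternating** on $X\subseteq[n]$ if every transposition of $X$ negates it. The **height** of $U$ is the largest value of $\sum_i\binom{|X_i|}2$, over disjoint sets $X_i$ such that some nonzero vector of $U$ is alternating on all of them. The height of a network is the largest height of its spaces $U_i$.

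**Lemma 3.5.** *A symmetric power network of order $K$ has height at most $K$.*

*Proof.* A polynomial that is alternating on each $X_i$ is divisible by $x_a-x_b$ for every pair $a<b$ in the same $X_i$. If it is nonzero, then its degree is at least $\sum_i\binom{|X_i|}2$. ∎

We view the derivative $D^mf(T_0)$ as a linear form on $W^{\otimes m}$, and give each $U_i$ an invariant inner product. Call $S\subseteq[m]$ **balanced** if $m/3<|S|\le2m/3$. The next lemma says that a derivative is a sum of terms that each pass through one hidden space. Deferred proofs are in Appendix A.

**Lemma 3.6.** *Let a network compute $f$, let $G\le S_n$ fix $T_0\in W$, and let $m\ge2$. Then $D^mf(T_0)$ is a finite sum of forms*
$$
y\otimes y'\longmapsto\langle Py,Qy'\rangle,
$$
*where $S$ is balanced and $P:W^{\otimes S}\to U_i$ and $Q:W^{\otimes([m]\setminus S)}\to U_i$ are linear and $G$-equivariant. Both $S$ and $i$ may vary from term to term.*

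## 4. Patterns and Test Tensors

We now construct tensors that are annihilated by every form in Lemma 3.6.

**Definition 4.1.** A **pattern** $F$ consists of $m$ **factors**, each with $d$ **slots**, and a surjection $a$ from the slots onto a finite set $\mathcal A$ of **indices**. The **degree** of an index is its number of slots. The polynomial of $F$ is
$$
h_F(T)=\sum_{x:\mathcal A\to[n]}\ \prod_{p=1}^mT_{x(a(p,1)),\dots,x(a(p,d))}.
$$
An isomorphism of patterns is a bijection of slots that respects factors and indices.

Suppose that every index has degree $2$ or $3$, and that $n\ge n_0:=3|\mathcal A|$. Give each index $a$ its own three coordinates $a_1,a_2,a_3\in[n_0]$, and put
$$
u_a=2e_{a_1}-e_{a_2}-e_{a_3},\qquad y_F=\bigotimes_{\text{slots }s}u_{a(s)}.
$$
To evaluate a form on $W^{\otimes m}$ at such a tensor, we first symmetrise the slots of each factor. This operation is equivariant.

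**Lemma 4.2.** *Let $F$ and $F'$ have $m$ factors and all degrees in $\{2,3\}$. Then $D^mh_F(0)[y_{F'}]$ is a positive constant depending only on $F$ if $F'\cong F$, and is zero otherwise.*

**Definition 4.3.** A **bundled pattern** is a pattern with all degrees in $\{2,3\}$, together with a partition of its slots into **bundles**, such that the slots of a bundle carry distinct indices. If $\pi$ permutes the slots within each bundle, let $F_\pi$ be the pattern with index map $a\circ\pi$. The **test tensor** is
$$
\tau=\sum_\pi\operatorname{sgn}(\pi)\,y_{F_\pi}=\bigotimes_B\ \bigwedge_{a\in a(B)}u_a. \tag{1}
$$

Fix a set $S$ of factors. A **selection** for $S$ chooses, for every bundle $B$, a set $I_B\subseteq a(B)$ whose size is the number of slots of $B$ that belong to factors in $S$. Laplace expansion of the wedges in (1) gives
$$
\tau=\sum_{\text{selections }I}\pm\,y_I\otimes y_I',\qquad
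y_I=\bigotimes_B\bigwedge_{a\in I_B}u_a,\qquad
y'_I=\bigotimes_B\bigwedge_{a\in a(B)\setminus I_B}u_a, \tag{2}
$$
where $y_I$ occupies the slots of $S$ and $y'_I$ occupies the others.

**Definition 4.4.** An index is **left-private** to $B$ if $B$ is the only one of its bundles that selects it. It is **right-private** to $B$ if $B$ is the only one of its bundles that does not select it. Let $q_B$ and $q'_B$ count these two kinds of index. The selection is **$K$-light** if
$$
\sum_B\binom{q_B+1}2\le K\qquad\text{and}\qquad\sum_B\binom{q'_B+1}2\le K.
$$
An index is **split** if some but not all of its bundles select it.

As degrees are at most $3$, every split index is left-private or right-private. Hence a $K$-light selection satisfies
$$
\sum_Bq_B^2\le2K,\qquad\sum_B(q'_B)^2\le2K,\qquad\#\{\text{split indices}\}\le2K. \tag{3}
$$

**Example 4.5.** Let two bundles $B,B'$ carry the same $r$ indices of degree $2$. If $S$ contains $j$ slots of $B$ and $j'$ slots of $B'$, then every selection has $q_B=|I_B\setminus I_{B'}|\ge j-j'$.

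**Proposition 4.6.** *Suppose that no balanced set has a $K$-light selection. If $f$ is computed by a network of height at most $K$, then*
$$
D^mf(T_0)[\tau]=0
$$
*for every $T_0$ supported on the coordinates $[n]\setminus[n_0]$.*

*Proof.* Apply Lemma 3.6 with $G=S_{n_0}$, and expand each term by (2). It suffices to show that $Py_I\ne0$ implies $\sum_B\binom{q_B+1}2\le K$, since the argument for $Qy'_I$ is identical.

Consider the bundles with $q_B>0$. Let $C_B$ be the set of $3q_B$ coordinates of the indices that are left-private to $B$. These sets are disjoint. Let $V_B$ be the space of vectors supported on $C_B$ whose entries sum to zero.

Every vector $u_a$ that occurs in $y_I$ and is not left-private is fixed by $H=\prod_B\operatorname{Sym}(C_B)$. Wedging and tensoring with these vectors therefore defines an $H$-equivariant linear map $\Psi$ on $\bigotimes_B\Lambda^{q_B}V_B$ whose image contains $y_I$.

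The space $\Lambda^{q}V_B$, where $q=q_B$, is spanned by the vectors
$$
(e_{x_1}-e_{x_0})\wedge\dots\wedge(e_{x_q}-e_{x_0}),\qquad x_0,\dots,x_q\in C_B\text{ distinct}.
$$
Such a vector is alternating on $\{x_0,\dots,x_q\}$, because a transposition acts as a reflection on the span of the $q$ differences. As $P\Psi\ne0$, some tensor product of these vectors has a nonzero image in $U_i$. That image is alternating on disjoint sets of sizes $q_B+1$, and the height bound gives the claim. ∎

To control balanced sets, we attach large connected pieces to our patterns. A **link** between two factors is an index that has a slot in each, where both slots are singleton bundles. A **ring** is a set of factors that is connected by links. It is **intact** if none of these links is split. An intact ring lies entirely inside $S$ or entirely outside it.

**Lemma 4.7.** *Suppose that a bundled pattern has $L\ge200K$ rings of equal size, with no common factors or links, and that they contain at least $99m/100$ factors. For any $K$-light selection for a balanced set $S$, at least $5L/16$ rings are intact and inside $S$, and at least $5L/16$ are intact and outside $S$.*

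*Proof.* By (3), at most $L/100$ rings are not intact. So all but at most $m/50$ factors lie in intact rings. Each side has at least $m/3$ factors, each ring has at most $m/L$, and $1/3-1/50>5/16$. ∎

## 5. Quadratic Lower Bound for $S^4(\mathbb R^n)$

Along a path of length $t$, a function can fall from $r$ to $0$ with squared increments that sum to only $r^2/t$. Branching prevents this.

**Lemma 5.1.** *Let $\mathcal T$ be a ball of positive radius about a node of the $\Delta$-regular tree, with $L$ leaves. Let $v\mapsto j_v$ be a real function that equals $0$ on at least $5L/16$ leaves and equals $r$ on at least $5L/16$ leaves. Then*
$$
\sum_{vw\in E(\mathcal T)}(j_v-j_w)^2\ \ge\
\begin{cases}25r^2/96&\text{if }\Delta=4,\\ 75r^2/512&\text{if }\Delta=3.\end{cases}
$$

A $4$-regular multigraph is a pattern with $d=4$: its nodes are the factors, and its edges, which we call **wires**, are indices of degree $2$. Let $r$ be a positive multiple of $4$, and put $K=r^2/8$.

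> **Construction of the Pattern $\Gamma_r$.**
>
> 1. Let $\mathcal T$ be the smallest ball in the $4$-regular tree with $L\ge200K$ leaves.
> 2. Take $r$ copies of $\mathcal T$, with nodes $(v,s)$ for $v\in\mathcal T$ and $s\in\mathbb Z/r$.
> 3. At each leaf $\ell$, join $(\ell,s)$ to $(\ell,s+1)$. Use a single wire if $s$ is even. If $s$ is odd, use a path through $98$ new nodes in which every wire is doubled. This forms the ring at $\ell$.
> 4. For each edge $e$ of $\mathcal T$ and each end $v$ of $e$, bundle the $r$ slots at which the copies of $e$ meet the nodes $(v,s)$. All other bundles are singletons.

Each ring has $50r$ nodes, and fewer than $rL/2$ nodes lie outside the rings. So Lemma 4.7 applies. The number $m$ of nodes is $O(r^3)$, and $n_0=6m$.

**Proposition 5.2.** *The polynomial $h_{\Gamma_r}$ is computed by a tensor power network of order $3r+1$ that uses only linear maps and the activation $t\mapsto t^2$.*

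*Proof.* We contract from the leaves inwards. To combine two tensors, broadcast both to the union of their indices, multiply entrywise, and sum out the indices that are no longer needed. Broadcasting and summation are equivariant linear maps, and products are differences of squares.

Walking round a ring uses at most $r+5$ indices at a time, and leaves a tensor on the $r$ tree wires. At an inner node $v$, multiply the three incoming tensors, which uses $3r$ indices. Then absorb the factors $(v,s)$ one at a time. Each introduces one index and removes three. At the root, finish by contracting with the fourth incoming tensor. ∎

**Proposition 5.3.** *We have $D^mh_{\Gamma_r}(0)[\tau]>0$.*

*Proof.* Write $\Gamma=\Gamma_r$. In $\Gamma_\pi$, the copies of an edge $e=vw$ join $(v,s)$ to $(w,\sigma_es)$ for some permutation $\sigma_e$, and $\operatorname{sgn}\pi=\prod_e\operatorname{sgn}\sigma_e$. By Lemma 4.2, it suffices to show that $\Gamma_\pi\cong\Gamma$ implies $\operatorname{sgn}\pi=1$.

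In both multigraphs, the ring nodes are exactly the nodes that meet a doubled wire, and the rings are the components that these nodes induce. The remaining wires form $r$ disjoint copies of $\mathcal T$. An isomorphism $\Gamma\to\Gamma_\pi$ therefore maps rings to rings and copies to copies.

Let the image of copy $s$ pass through $(v,\rho_v(s))$. Then $\sigma_{vw}=\rho_w\rho_v^{-1}$. Inner nodes have even degree, so
$$
\operatorname{sgn}\pi=\prod_{\text{leaves }\ell}\operatorname{sgn}\rho_\ell .
$$
Each $\rho_\ell$ is induced by an isomorphism of rings, so it lies in the group generated by $s\mapsto s+2$ and $s\mapsto1-s$. The first map consists of two cycles of equal length. The second consists of $r/2$ transpositions. Both are even. ∎

**Proposition 5.4.** *No balanced set of factors of $\Gamma_r$ has a $K$-light selection.*

*Proof.* Suppose that $S$ has one, and let $j_v$ be the number of nodes $(v,s)$ in $S$. By Lemma 4.7, this function satisfies the hypothesis of Lemma 5.1. Applying Example 4.5 to the two bundles of each edge, and then (3), gives
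$$
\frac{25r^2}{96}\le\sum_{vw}(j_v-j_w)^2\le\sum_Bq_B^2\le2K=\frac{24r^2}{96},
$$
which is a contradiction. ∎

Together with Proposition 4.6, these three propositions give the following.

**Theorem 5.5.** *The polynomial $h_{\Gamma_r}$ is computed by a tensor power network of order $3r+1$. For $n\ge6m$, it is not computed by any network of height at most $r^2/8$, and in particular not by any symmetric power network of that order.*

**Corollary 5.6.** *If $d\ge4$ and $k\ge\max(d,13)$, then $(k-12)^2/72<K_d(k)\le k(k+1)/2$.*

*Proof.* Take $r=4\lfloor(k-1)/12\rfloor$, so that $3r+1\le k$ and $r\ge(k-12)/3$. Let $C:S^d(\mathbb R^n)\to S^4(\mathbb R^n)$ sum over $d-4$ indices. On polynomials, $C$ is a nonzero multiple of an iterated directional derivative. It is therefore surjective, and it has an equivariant right inverse $R$ by Maschke's theorem.

A tensor power network of order $k$ computes $h_{\Gamma_r}\circ C$. Any symmetric power network for this function, precomposed with $R$, computes $h_{\Gamma_r}$. So for large $n$ its order exceeds $r^2/8$. The upper bound is Proposition 3.2. ∎

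**Remark 5.7.** The proof also shows that $h_{\Gamma_r}$ is not a limit of networks of height at most $r^2/8$ in the $C^m$ topology near $0$. Moreover, $h_{\Gamma_r}$ is $O(n)$-invariant. As $S_n\le O(n)$, the lower bound applies to $O(n)$-equivariant networks built from symmetric tensors, bilinear maps and smooth scalar gates.

## 6. Superlinear Lower Bound for $S^2(\mathbb R^n)$

For $d=2$, a pattern is a graph whose vertices are the indices and whose edges are the factors. Branching must now happen at the indices. Three bundles on the same indices would make $\tau$ odd under exchanging two of them, so it would vanish on every invariant. We avoid this by using the slices of a cube as bundles.

Let $b\ge2$, $\Omega=[b]^3$, $r=b^3$ and $K=\lfloor b^5/110\rfloor$. Write $x_1,x_2,x_3:\Omega\to[b]$ for the coordinate maps.

> **Construction of the Patterns $F^\rho$.**
>
> 1. Let $\mathcal T$ be a ball of positive radius in the $3$-regular tree with $L\ge200K$ leaves. Colour its edges properly with $1,2,3$.
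> 2. Take vertices $(v,s)$ for $v\in\mathcal T$ and $s\in\Omega$. For each edge $e$ from a parent $v$ to a child $w$, choose $\rho_e\in\operatorname{Sym}(\Omega)$ and join $(v,s)$ to $(w,\rho_es)$.
> 3. At each leaf $\ell$, join the $r$ vertices $(\ell,s)$ into a cycle by $r$ paths of length at least $2$. This is the ring at $\ell$. Make all $rL$ path lengths distinct, and give every ring the same total length, at least $200r$. The rings do not depend on $\rho$.
> 4. In $F^{\mathrm{id}}$, take an edge $e$ of $\mathcal T$ of colour $c$, an end $v$ of $e$, and $i\in[b]$. Bundle the $b^2$ slots at which the copies of $e$ meet the vertices $(v,s)$ with $x_c(s)=i$. All other bundles are singletons.

For Step 3, use distinct powers of two for all but one path in each ring, and take the common total large enough. Fewer than $2rL$ factors lie outside the rings, so Lemma 4.7 applies. Let $\tau$ be the test tensor of $F^{\mathrm{id}}$.

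**Proposition 6.1.** *There is a choice of $\rho$ with $D^mh_{F^\rho}(0)[\tau]\ne0$.*

**Proposition 6.2.** *No balanced set of factors of $F^{\mathrm{id}}$ has a $K$-light selection.*

*Proof.* Suppose that $S$ has one. For a node $w$ other than the root, let $j_w$ count the copies of the edge above $w$ that lie in $S$. Give the root the value of one of its children.

If the ring at $\ell$ is intact, then no $(\ell,s)$ is split. Hence $j_\ell=r$ if the ring is inside $S$, and $j_\ell=0$ if it is outside. By Lemma 4.7, Lemma 5.1 applies.

At an inner node $v$, let $I_c\subseteq\Omega$ be the union of the sets selected by the $b$ bundles of colour $c$. Then $|I_c|$ counts the copies of the edge of colour $c$ that lie in $S$. An element of $I_c\setminus I_{c'}$ is left-private to a bundle of colour $c$ if the third colour does not select it. Otherwise it is right-private to a bundle of colour $c'$. By Cauchy–Schwarz, each child $w$ therefore satisfies
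$$
(j_v-j_w)^2\le2b\sum_{B\text{ at }v}\bigl(q_B^2+(q'_B)^2\bigr).
$$
At most two children of $v$ have $j_w\ne j_v$. Summing over $v$ and using (3), we obtain $75b^6/512\le16bK$. This gives $K>b^5/110$, which is a contradiction. ∎

Every $h_{F^\rho}$ is computed by a tensor power network of order $r+1$. Indeed, each ring gives a tensor of order $r$ by multiplying entries of powers of $T$. We cross an edge of $\mathcal T$ one index at a time, and multiply entrywise at inner nodes. Proposition 4.6 and the reduction in Corollary 5.6 now give the following.

**Theorem 6.3.** *For each $b\ge2$ there is a graph $F$ such that $h_F$ is computed by a tensor power network of order $b^3+1$ but, for $n\ge3|V(F)|$, by no network of height at most $b^5/110$. Consequently, for $d\in\{2,3\}$ and $k\ge9$,*
$$
K_d(k)>\lfloor(k-1)^{1/3}\rfloor^5/110 .
$$

## 7. Separation Across Tensor Sizes

A network that cannot compute a target might still produce features that determine it. We show that no architecture of bounded degree does so on all sizes. We regard a tensor of one size as a tensor of any larger size by padding it with zeros.

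**Theorem 7.1.** *Let $h$ be the polynomial of Theorem 5.5 or Theorem 6.3, let $m$ be its degree, and let $K$ be the corresponding height bound. For every $M\ge m$ there are symmetric tensors $T,T'$ with $h(T)\ne h(T')$ and with the following property. For all sufficiently large $n$, every $f$ computed by a network of height at most $K$ satisfies*
$$
f(\varepsilon T)-f(\varepsilon T')=O(|\varepsilon|^{M+1})\qquad\text{as }\varepsilon\to0 .
$$
*If $f$ is a polynomial of degree at most $M$, then $f(T)=f(T')$.*

*Proof.* Consider the polynomials of connected patterns with between $1$ and $M$ factors, as functions on tensors of all sizes. Choose a basis $p=(p_1,\dots,p_N)$ of their span with $p_1=h$. By connectedness, $p(A\oplus B)=p(A)+p(B)$.

The directional derivatives of $p$, over all sizes and base points, span $\mathbb R^N$. Otherwise some nontrivial combination of the $p_i$ would be constant on each size, and so would be zero. Choose $N$ independent derivatives $Dp(A_i)[Y_i]$. The map $t\mapsto p\bigl(\bigoplus_i(A_i+t_iY_i)\bigr)$ has an invertible Jacobian at $0$. Hence $p(S^d(\mathbb R^{n_1}))$ contains a nonempty open set $O$ for some $n_1$.

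Put $\xi=D^mp(0)[\tau]\in\mathbb R^N$. Then $\xi_1\ne0$ by Proposition 5.3 or 6.1. Choose $T,T'$ of size $n_1$ such that $p(T')-p(T)$ is a nonzero multiple of $\xi$. Then $h(T)\ne h(T')$.

Let $n\ge n_0+n_1$, and let $g$ be a homogeneous Taylor component of $f$ at $0$, of degree at most $M$. It is a linear combination of orbit sums of monomials. By Möbius inversion over coincidences of indices, it is a combination of pattern polynomials, and each of these is a product of connected ones. So $g=\Phi(p)$ for some polynomial $\Phi$.

Let $T_0$ be supported on the last $n_1$ coordinates. Proposition 4.6 gives $D^mf(\varepsilon T_0)[\tau]=0$ for all $\varepsilon$. Comparing Taylor coefficients in $\varepsilon$ gives $D^mg(T_0)[\tau]=0$.

For $Y$ supported on $[n_0]$, we have $g(T_0+Y)=\Phi(p(T_0)+p(Y))$. The chain rule therefore expresses $D^mg(T_0)[y_{F_\pi}]$ as a sum over partitions of the factors of $F_\pi$, with one derivative of $p$ at $0$ for each block.

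Every $F_\pi$ is connected and has degrees at most $3$. So if there are at least two blocks, then some block contains exactly one slot of some index $a$. The derivative for that block is zero: it is an invariant form, and averaging over the permutations of $a_1,a_2,a_3$ kills $u_a$ while fixing the other vectors. Only the partition with one block remains, and so
$$
0=D^mg(T_0)[\tau]=\nabla\Phi(p(T_0))\cdot\xi .
$$
The polynomial $\nabla\Phi\cdot\xi$ vanishes on $O$, and hence everywhere. Thus $g(T)=g(T')$. Both claims follow by Taylor's theorem. ∎

An architecture of fixed depth with fixed polynomial activations has bounded degree, whatever its width and weights. This gives the following.

**Corollary 7.2.** *Fix such an architecture on symmetric powers of order at most $K$. There is a $\delta>0$ such that, for all large $n$, every function of its invariant features differs from $h$ by at least $\delta$ somewhere on the Frobenius unit ball. This holds for every choice of widths and weights at each $n$.*

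*Proof.* Scale $T$ and $T'$ into the ball by a common factor. Their features still agree, so we may take $\delta$ to be half the difference between their values of $h$. ∎

By contrast, the tensor power networks of Sections 5 and 6 compute $h$ exactly on all sizes with a single set of weights.

## 8. Conclusion

For symmetric inputs of order at least four, keeping the hidden layers symmetric raises the order needed for exact computation from $k$ to $\Theta(k^2)$. Neither depth, width, smooth activations nor general bilinear layers remove this cost.

For inputs of order two and three, we have only placed the exponent between $5/3$ and $2$. Our constants are not optimised, and the lower bounds exceed $k$ only for large $k$. The results do not cover ReLU activations, and they do not rule out uniform approximation at a fixed size by networks of growing degree.

## A. Supplementary Proofs

*Proof of Lemma 3.6.* Call a multilinear map a **tree map** if it is evaluated along a rooted binary tree as follows. Each leaf applies a $G$-equivariant linear map $W\to U_j$ to its own argument. Each inner node applies a $G$-equivariant bilinear map, with values in some $U_j$, to the outputs of its children. A tree map followed by a $G$-equivariant linear map into some $U_j$ is again a tree map.

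We show by induction on $i$ that every derivative of $z_i$ at $T_0$ of positive order is a sum of tree maps. This is clear for $z_0$ and for affine steps. For a bilinear step, use the Leibniz rule. If one argument is not differentiated, then it equals the $G$-fixed vector $z_j(T_0)$, and the step acts as a $G$-equivariant linear map on the other argument.

For an activation, Faà di Bruno's formula gives a sum of entrywise products of a $G$-fixed vector $\phi^{(p)}(z_j(T_0))$ with derivatives of $z_j$ in disjoint sets of arguments. The entrywise product on $U_j$ is equivariant and bilinear, so we can multiply these two at a time. This completes the induction.

Given a scalar-valued tree map with $m$ leaves, start at the root and repeatedly move to the child with more leaves, stopping when at most $2m/3$ remain. The set $S$ of leaves below this node is balanced. Its subtree defines $P:W^{\otimes S}\to U_i$. The rest of the tree is a $G$-invariant linear form on $U_i\otimes W^{\otimes([m]\setminus S)}$, which defines $Q$ through the inner product. ∎

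*Proof of Lemma 4.2.* Expand the derivative and the symmetrisations. We obtain $(d!)^{-m}$ times a sum over the bijections $\theta$, from the slots of $F$ to those of $F'$, that respect factors. Writing $a'$ for the index map of $F'$, the term for $\theta$ is
$$
\prod_{\alpha\in\mathcal A(F)}\ \sum_{x\in[n]}\ \prod_{s:\,a(s)=\alpha}u_{a'(\theta s)}(x).
$$
The vectors $u$ have disjoint supports. So the term is zero unless all slots of each $\alpha$ are sent to one index of $F'$. An index of $F'$ has at most three slots, so it cannot receive two indices of $F$. The nonzero terms therefore correspond to isomorphisms. Each contributes $6^{|\mathcal A|}$, because the squares and the cubes of $2,-1,-1$ both sum to $6$. ∎

*Proof of Lemma 5.1.* Let $o$ be the root, and let $N_t$ be the number of nodes at depth $t$. The mean of $|j_\ell-j_o|$ over the leaves is at least $\frac5{16}(|j_o|+|r-j_o|)\ge\frac{5r}{16}$. An edge whose lower end has depth $t$ lies above a fraction $1/N_t$ of the leaves, and there are $N_t$ such edges. The triangle inequality and Cauchy–Schwarz give
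$$
\Bigl(\frac{5r}{16}\Bigr)^2\le\Bigl(\sum_{vw}(j_v-j_w)^2\Bigr)\Bigl(\sum_{t\ge1}\frac1{N_t}\Bigr).
$$
Since $N_t=\Delta(\Delta-1)^{t-1}$, the last sum is at most $3/8$ if $\Delta=4$, and at most $2/3$ if $\Delta=3$. ∎

*Proof of Proposition 6.1.* Permuting the slots within the bundles of $F^{\mathrm{id}}$ produces the graphs $F^\sigma$ in which $x_c\sigma_e=x_c$ for every edge $e$ of colour $c$. Each arises equally often, with sign $\prod_e\operatorname{sgn}\sigma_e$. By Lemma 4.2, $D^mh_{F^\rho}(0)[\tau]$ is a positive multiple of the sum of these signs over those $\sigma$ with $F^\sigma\cong F^\rho$.

The paths in the rings have distinct lengths, and their inner vertices are the only vertices of degree $2$. Each $(\ell,s)$ is the unique common end of two of these paths. So an isomorphism $F^\rho\to F^\sigma$ fixes every ring pointwise. The other edges form $r$ copies of $\mathcal T$, and an automorphism of $\mathcal T$ that fixes the leaves is trivial. The isomorphism is therefore $(v,s)\mapsto(v,\pi_vs)$, with $\pi_\ell=\mathrm{id}$ at the leaves and $\sigma_e=\pi_w\rho_e\pi_v^{-1}$.

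Every such family $(\pi_v)$ gives an isomorphism, and $\sigma$ determines the family. Inner nodes have odd degree, so up to the factor $\prod_e\operatorname{sgn}\rho_e$ our sum is
$$
Z(\rho)=\sum_{(\pi_v)}\ \prod_{v\text{ inner}}\operatorname{sgn}\pi_v\ \prod_{e=vw}\mathbf 1\bigl[x_{c(e)}\pi_w\rho_e=x_{c(e)}\pi_v\bigr].
$$

Let $E=(\mathbb R^b)^{\otimes\Omega}$, with orthonormal basis $e_\varphi$ indexed by the maps $\varphi:\Omega\to[b]$, and put
$$
\omega=\sum_{\pi\in\operatorname{Sym}(\Omega)}\operatorname{sgn}(\pi)\ e_{x_1\pi}\otimes e_{x_2\pi}\otimes e_{x_3\pi}\in E^{\otimes3}.
$$
Then $Z(\rho)$ is a contraction along $\mathcal T$. It has $\omega$ at each inner node, $e_{x_c}$ at each leaf whose edge has colour $c$, and the operator $e_\varphi\mapsto e_{\varphi\rho_e}$ on each edge.

Under the identification $E^{\otimes3}=(\mathbb R^b\otimes\mathbb R^b\otimes\mathbb R^b)^{\otimes\Omega}$, the tensor $\omega$ is the wedge of a basis of $\mathbb R^{b^3}$. It is therefore fixed by $SL_b\times SL_b\times SL_b$. Hence $\omega\in E_0^{\otimes3}$, where $E_0$ is the space of $SL_b$-fixed vectors in $E$. By Schur–Weyl duality (Fulton & Harris, 1991), $E_0$ is an irreducible representation of $\operatorname{Sym}(\Omega)$, namely the Specht module of the rectangle with $b$ rows of length $b^2$.

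We may replace each leaf vector by its orthogonal projection onto $E_0$. This projection is nonzero, because $\langle\omega,e_{x_1}\otimes e_{x_2}\otimes e_{x_3}\rangle=1$.

Now work up the tree. Suppose that the two children of a node have produced nonzero vectors in $E_0$. By irreducibility, the translates of each vector span $E_0$. So we can choose $\rho_e$ on the two edges such that the contraction with $\omega$ is again a nonzero vector in $E_0$. The same argument for the three children of the root gives $Z(\rho)\ne0$. ∎
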